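# Davis–Kahan Theorem in the two-to-infinity norm under gross errors, and the price of adaptive outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Row-wise versions of the Davis–Kahan theorem require an error matrix of small spectral norm, and their sharp forms usually require independence as well. We extend the generic two-to-infinity bounds of Pensky to errors that violate both requirements in up to $s$ entries of every row. These entries may have any size, sign and location, and may be chosen after the rest of the error has been seen. The eigenvectors are computed after a standard convex cleaning step, which does nothing when $s=0$. The bounds do not involve the condition number. For bounded independent noise they are minimax optimal up to a constant. The minimax rate contains a term that appears only when the outliers depend on the noise, and this term can exceed the others by a power of the dimension. We also obtain row-wise bounds and perfect clustering for noise with only two moments, or fewer.

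## I. Introduction

### A. Problem formulation and review of the results

Spectral clustering, ranking and denoising use the leading eigenvectors of a data matrix one row at a time, so they need a guarantee for every row. Let $Y\in\mathbb R^{n\times n}$ be symmetric, with eigenvalues $|\lambda_1|\ge\dots\ge|\lambda_n|$, and let $U$ contain its $r<n$ leading eigenvectors. Put
$$\lambda=|\lambda_r|>0,\qquad \gamma=|\lambda_{r+1}|/\lambda,\qquad \epsilon_U=\|U\|_{2,\infty},$$
where $\|\cdot\|_{2,\infty}$ is the largest Euclidean norm of a row. Throughout, $\gamma\le 1-c_\lambda$ for a constant $c_\lambda>0$. In the spectral norm, perturbations of $U$ are governed by the following classical result.

**Theorem 1 (Davis and Kahan [2]).** *Let $\Pi,\Pi'$ be spectral projectors of equal rank of symmetric matrices $M,M'$. Suppose that the eigenvalues of $M$ on the range of $\Pi$ are at least $a+g$, and those of $M'$ on the kernel of $\Pi'$ are at most $a$, where $g>0$. Then $\|\Pi-\Pi'\|\le\|(M-M')\Pi\|/g$.*

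For an estimator $\widehat U$ with orthonormal columns, let $W_U$ be the orthogonal polar factor of $U^T\widehat U$. Suppose that a symmetric error $\mathcal E$ satisfies
$$\|\mathcal E\|\le\epsilon_0\lambda,\qquad \|\mathcal E\|_{2,\infty}\le\epsilon_{2,\infty}\lambda,\qquad \|\mathcal EU\|_{2,\infty}\le\epsilon_{\mathcal EU}\lambda. \tag{1}$$
Refining [3], Pensky [1, Theorem 2] proved that, when $\epsilon_0$ is small, the leading eigenvectors of $Y+\mathcal E$ obey
$$\|\widehat U-UW_U\|_{2,\infty}\le C\{\epsilon_{\mathcal EU}+\epsilon_0(\epsilon_U+\epsilon_{2,\infty}+\gamma)\}. \tag{2}$$
If each row of $\mathcal E$ is independent of the complementary principal submatrix, [1, Theorem 3] replaces $\epsilon_{2,\infty}$ by a row-concentration parameter $\epsilon_1$. For typical noise and small $r$, this parameter is smaller by a factor of nearly $\sqrt n$.

Both theorems are fragile. One large entry breaks the condition on $\epsilon_0$, and the independence condition can fail after a few data-dependent changes. We therefore study
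$$\widehat Y=Y+\mathcal E+S, \tag{3}$$
where the unknown symmetric matrix $S$ has at most $s$ nonzero entries in each row and is otherwise unrestricted. The results are as follows.

1. Bound (2) holds in model (3), with $\epsilon_0$ replaced by $\epsilon_0+s\tau/\lambda$. Here $\tau$ is a threshold on the scale of the entries of $\mathcal E$. The magnitude of $S$ plays no role.
2. The sharper bound of [1, Theorem 3] extends in the same way. If $s_1$ outliers per row depend arbitrarily on the noise, it acquires one extra term, $\epsilon_{2,\infty}s_1\tau/\lambda$.
3. For bounded independent noise, every term of the resulting rate is necessary for every estimator. In particular, outliers that depend on the noise can be polynomially more harmful than outliers that do not.
4. The row-wise bound derived in [1] for Gaussian noise can be attained under a variance assumption alone.

Section II states the upper bounds and Section III establishes their optimality. Section IV treats clustering, Section V discusses earlier work, and Section VI contains the proofs.

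### B. Notations

We write $Y_r=UU^TY$ and $Y_\perp=Y-Y_r$. The spectral, Frobenius and nuclear norms are $\|A\|$, $\|A\|_F$ and $\|A\|_*$. Further, $\|A\|_{\max}$ is the largest absolute entry, $\|A\|_1$ is the sum of the absolute entries, and $\|A\|_{1,\infty}$ is the largest absolute row sum. For symmetric $A$, one has $\|A\|\le\|A\|_{1,\infty}$.

A symmetric matrix, or a symmetric set of positions, is *$s$-sparse* if it occupies at most $s$ positions in each row. The matrix $A^{(l)}$ is $A$ with row and column $l$ set to zero. Leading eigenvectors are those whose eigenvalues are largest in modulus. Finally, $D_{2,\infty}(U,\widehat U)=\min_O\|\widehat U-UO\|_{2,\infty}$, with the minimum taken over orthogonal $O$.

The letters $C$ and $c$ denote large and small positive constants that depend only on $c_\lambda$. A subscript $\nu$ allows dependence on $\nu$.

## II. A Davis–Kahan theorem in the two-to-infinity norm: gross errors

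One large entry can move the eigenvectors of $\widehat Y$ far from $U$, so the data must be cleaned first. We use the penalized form of robust PCA [11]–[15]:
$$(\widehat L,\widehat S)\in\operatorname*{argmin}_{L,\,S'\ \text{symmetric}}\ \tfrac12\|\widehat Y-L-S'\|_F^2+\theta\|L\|_*+\tau\|S'\|_1. \tag{4}$$
From now on, $\widehat U$ consists of the $r$ leading eigenvectors of $\widehat Y-\widehat S$.

**Assumption A1.** Inequalities (1) hold with $\epsilon_0>0$, the matrix $S$ is $s$-sparse, and $\|Y_\perp+\mathcal E\|_{\max}\le\tau/2$.

Define $\delta$, and choose $\theta$, so that
$$\delta=\epsilon_0+s\tau/\lambda,\qquad (\gamma+3\delta)\lambda\le\theta\le(1-3\delta)\lambda. \tag{5}$$
Each theorem below specifies an error level $w$. With $h=\epsilon_U+w$, it requires
$$\delta\le c,\qquad sh^2\le c,\qquad h(\lambda w+\theta\epsilon_U)\le c\tau. \tag{6}$$
The first result is deterministic.

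**Theorem 2.** *Let Assumption A1, (5) and (6) hold with*
$$w=\epsilon_{\mathcal EU}+\delta(\epsilon_U+\epsilon_{2,\infty}+\gamma).$$
*Then (4) has a unique solution, $\widehat S$ vanishes wherever $S$ does, and*
$$\|\widehat U-UW_U\|_{2,\infty}\le Cw,\qquad \|\widehat L-Y_r\|_{\max}\le Ch(\lambda w+\theta\epsilon_U). \tag{7}$$

To reduce the term $\delta\epsilon_{2,\infty}$, we distinguish two kinds of outliers.

**Assumption A2.** One has $S=S_0+S_1$ with symmetric $S_0,S_1$. For each $l$, the row $\mathcal E(l,:)$ is independent of the pair $(\mathcal E^{(l)},S_0^{(l)})$, and for each fixed $G\in\mathbb R^{n\times r}$,
$$\mathbb P\big\{\|\mathcal E(l,:)G\|>\lambda(\epsilon_1\|G\|+\epsilon_2\|G\|_{2,\infty})\big\}\le p. \tag{8}$$

We call $S_0$ *oblivious* and $S_1$ *adaptive*. The matrix $S_0$ may be deterministic, or may consist of the large entries of a heavy-tailed noise matrix. Nothing is assumed about how $S_1$ is generated. The row-concentration assumption of [1] implies (8), with our $\epsilon_1$ equal, up to a constant, to $\sqrt r$ times the parameter of that name in [1].

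The next theorem is the main result. All of its parameters are deterministic.

**Theorem 3.** *Let Assumption A2 hold with $\epsilon_2\le c$. Suppose that, with probability at least $1-p_0$, the matrix $S_0$ is $s_0$-sparse, $S_1$ is $s_1$-sparse, and Assumption A1 holds with $s=s_0+s_1$. Let (5) and (6) hold with*
$$w=\epsilon_{\mathcal EU}+\delta(\epsilon_U+\epsilon_1+\gamma)+\epsilon_{2,\infty}\frac{s_1\tau}{\lambda}. \tag{9}$$
*Then, with probability at least $1-p_0-n^2p$, all conclusions of Theorem 2 hold with this $w$.*

When $s=0$, one may take $\tau$ arbitrarily large. Then (6) reduces to $\epsilon_0\le c$, and $\widehat S=0$. Thus, up to constants, Theorems 2 and 3 contain Theorems 2 and 3 of [1], for the same estimator.

To interpret (6) when $s>0$, consider the common case $\gamma=0$, $\theta=3\delta\lambda$ and $w\le C\delta\epsilon_U$. The conditions become
$$\delta\le c,\qquad s\epsilon_U^2\le c,\qquad \tau\ge C\epsilon_U^2\epsilon_0\lambda.$$
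The order of the second condition cannot be improved. If $Y=\lambda uu^T$ and $u$ is constant on its support, then $Y$ is itself $\epsilon_U^{-2}$-sparse, and $S=-Y$ erases it.

**Corollary 1 (heavy tails).** *Let $\operatorname{rank}Y=r$ and $\widehat Y=Y+\Xi+O$. Suppose that $\Xi$ is symmetric, with independent centered entries on and above the diagonal, and that $\mathbb E|\Xi_{jk}|^q\le\sigma^q$ for some $q\in(1,2]$. Let $O$ be independent of $\Xi$ and $s_*$-sparse, where $s_*\ge\log n$. Fix $\nu>0$ and assume*
$$s_*\epsilon_U^2\le c_\nu,\qquad \zeta:=\sigma n^{1/q}s_*^{1-1/q}\le c_\nu\lambda.$$
*Take $\tau=2\zeta/s_*$, and let $\theta$ be a suitable multiple of $\zeta$, depending only on $\nu$. Then, with probability at least $1-n^{-\nu}$,*
$$\|\widehat U-UW_U\|_{2,\infty}\le C_\nu\,\epsilon_U\,\zeta/\lambda.$$

For $q=2$ and $s_*=\log n$, the bound is $C_\nu\epsilon_U\sigma\sqrt{n\log n}/\lambda$, which [1, Section VI] obtains for Gaussian noise. The heavy-tailed result [1, Corollary 1] needs four moments and loses powers of $n$. It also contains a term of order at least $n\sigma^2/\lambda^2$ without the factor $\epsilon_U$. Under a variance assumption alone, $\|\Xi\|$ can be of order $\sigma n$, so (2) may be unavailable until $\lambda$ reaches that order.

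**Remark 1 (non-symmetric matrices).** For rectangular $X$, apply the results with rank $2r$ to $\left(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right)$ and the corresponding dilation of the data. The objective (4) is then invariant under $A\mapsto-JAJ$, applied to both arguments, where $J=\operatorname{diag}(I,-I)$. By uniqueness, $\widehat S$ is a dilation too. The bounds therefore hold for both singular bases $U$ and $V$, with $\epsilon_U$ replaced by $\max(\|U\|_{2,\infty},\|V\|_{2,\infty})$.

## III. Optimality and the price of adaptive outliers

Fix $\lambda_0,\sigma>0$ and integers $s_0,s_1\ge0$, and put $s=s_0+s_1$. Let $\mathcal M$ be the class of models $\widehat Y=Y+\mathcal E+S_0+S_1$ in which:

- $Y$ has rank $r$, with $\lambda\ge\lambda_0$ and $\epsilon_U\le4\sqrt{r/n}$;
- the entries of $\mathcal E$ on and above the diagonal are independent, centered and bounded by $\sigma$;
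- $S_0$ is $s_0$-sparse and independent of $\mathcal E$, and $S_1$ is any $s_1$-sparse random matrix.

Define
$$\rho=\min\left\{\sqrt{\frac rn},\ \ \frac{\sigma}{\lambda_0}\left(\sqrt{r+\log n}+s\sqrt{\frac rn}+s_1\frac{\sigma\sqrt n}{\lambda_0}\right)\right\}. \tag{10}$$

**Theorem 4.** *Let $n\ge C$, $r\le\sqrt n$, $sr\le cn$ and $s_1r^{3/2}\le n$. Suppose that $s_1=0$ or $s_1\ge\log n$. The following hold with absolute constants.*

*(a) Some estimator satisfies $D_{2,\infty}(U,\widehat U)\le C\rho$ with probability at least $1-1/n$ in every model of $\mathcal M$. When $\rho\le c\sqrt{r/n}$, one can use (4) with $\tau\asymp\sigma$ and $\theta\asymp\sigma(\sqrt n+s)$.*

*(b) Every estimator $\widetilde U$ satisfies $D_{2,\infty}(U,\widetilde U)\ge c\rho$ with probability at least $1/4$ in some model of $\mathcal M$.*

For example, take $r=1$, $\lambda_0=\sigma n^{3/4}$ and $\lfloor\sqrt n\rfloor$ outliers per row. If the outliers are oblivious, the rate is $n^{-3/4}\sqrt{\log n}$, as if there were none. If they are adaptive, it is $n^{-1/2}$, the rate obtained by ignoring the data.

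The adversary in the proof changes only one entry of the row it attacks. It reads the noise in that row and shifts the apparent signal in the other rows so that the two become correlated. The noise then looks like signal. This is why a product of the type $\epsilon_0\epsilon_{2,\infty}$ in (2) has to return for the adaptive part of the error.

## IV. Perfect spectral clustering

Let $Y_{ij}=Q(z(i),z(j))$, where $Q$ is a nonsingular symmetric $r\times r$ matrix and $z$ assigns the indices to $r$ clusters. Let $n_{\min}$ and $n_{\max}$ be the smallest and largest cluster sizes.

**Proposition 1.** *Use the error model and tuning of Corollary 1. If*
$$s_*\le c_\nu n_{\min},\qquad \lambda\ge C_\nu\sqrt{n_{\max}/n_{\min}}\ \sigma n^{1/q}s_*^{1-1/q},$$
*then single-linkage clustering of the rows of $\widehat U$ into $r$ groups recovers the partition exactly, with probability at least $1-n^{-\nu}$.*

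With enough signal, every row may thus contain a number of gross errors proportional to the smallest cluster size. No bound on the condition number of $Q$ is needed.

## V. Comparison with the existing results

The row-wise theorems in [1], [3]–[8] concern the eigenvectors of the observed matrix and do not cover errors of arbitrary magnitude. The two-to-infinity results for heteroskedastic PCA [9], [10] handle large errors on the diagonal of a Gram matrix, a location known in advance.

Program (4) is not new, and neither is the order $\epsilon_U^{-2}$ of the number of outliers that can be tolerated without noise [14], [16]. For noisy data, [13]–[15] bound aggregate errors such as the Frobenius norm. The entrywise analysis in [16] requires noise entries of order at most $\lambda/n$. For comparison, Theorem 4 is informative with noise entries up to order $\lambda/\sqrt{n\log n}$.

The closest work is that of Chen, Fan, Ma and Yan [17], who prove entrywise bounds for the convex estimator. They assume independent sub-Gaussian noise and outliers with random locations and random signs, and their conditions deteriorate with the condition number. Theorem 3 removes these restrictions. They also allow missing entries, which we do not, and their random signs avoid the bias $s\sqrt{r/n}$ in (10). Wang and Fan [18] treat noise with two moments, and Shen and Xia [19] treat tensors with heavy-tailed noise and sparse corruption. Both analyze nonconvex methods under independent noise, with conditions that involve the condition number. To our knowledge, the last term of (9) and the rate (10) are new. A separation between oblivious and adaptive contamination is known for a different problem, mean testing [21].

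The leave-one-out method is taken from earlier work, in particular [4]. Its use along an auxiliary iteration to analyze a convex program follows [17], [20]. Alternating thresholding appears in [16], and Lemma 2 below is a form of the rank–sparsity incoherence principle of [11], [14].

The results have limitations. The tuning requires knowledge of the noise scale and a bound on $s$. Theorem 4 concerns bounded noise. For sub-Gaussian noise one takes $\tau\asymp\sigma\sqrt{\log n}$, which adds that logarithmic factor to the outlier terms. We do not extend Theorems 5–7 of [1], which treat independent rows and Gram matrices.

## VI. Proofs of the main statements

### A. Proofs of statements in Section II

For Theorems 2 and 3, rescale so that $\lambda=1$. For symmetric $M$, let $P_M^+$ and $P_M^-$ be its spectral projectors for $(\theta,\infty)$ and $(-\infty,-\theta)$. Put
$$P_M=P_M^++P_M^-,\qquad L_M=MP_M-\theta(P_M^+-P_M^-),\qquad h_M=\|P_M\|_{2,\infty},$$
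$$d(M,M')=\|P_M-P_{M'}\|+\|L_M-L_{M'}\|.$$
The matrix $L_M$ minimizes $\frac12\|M-L\|_F^2+\theta\|L\|_*$ over $L$.

Call $M$ *admissible* if $\|M-Y\|\le2\delta$. By Weyl's inequality and (5), such a matrix has $r$ eigenvalues of modulus at least $1-2\delta>\theta$, and the others have modulus at most $\gamma+2\delta<\theta$. Moreover, $P_M^\pm$ has the same rank as $P_Y^\pm$.

The next three lemmas are proved in Section VI.D.

**Lemma 1.** *If $M,M'$ are admissible, then $d(M,M')\le C\|(M-M')P_M\|$. In particular, $\|P_M-UU^T\|\le C\delta$.*

**Lemma 2.** *Let $D$ be supported on an $s$-sparse set.*

*(a) If $|D|\le|B|$ entrywise, then $\|D\|\le\sqrt s\,\|B\|_{2,\infty}$.*

*(b) If $|D|\le|L_M-L_{M'}|$ entrywise, then $\|D\|\le\sqrt s\,(h_M+h_{M'})\,d(M,M')$.*

**Lemma 3.** *Let $M=Y+\mathcal E+Z$, where $Z$ is symmetric and $\|\mathcal E\|+\|Z\|_{1,\infty}\le2\delta$. Let $U_M$ contain the $r$ leading eigenvectors of $M$, let $W$ be the polar factor of $U^TU_M$, and put $x=\|\mathcal EP_M\|_{2,\infty}+\delta(\epsilon_U+\gamma)$. Then*
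$$h_M\le C(\epsilon_U+x),\qquad \|U_M-UW\|_{2,\infty}+\|P_MU-U\|_{2,\infty}\le Cx,$$
$$\|L_M-Y_r\|_{\max}\le C(\epsilon_U+x)(x+\theta\epsilon_U).$$

We construct the solution of (4) by an iteration that is used only in the proof. Let $\operatorname{clip}$ be the projection onto $[-\tau,\tau]$, let $\operatorname{soft}(a)=a-\operatorname{clip}(a)$, and define
$$\phi(a,b)=a-\operatorname{soft}(a+\operatorname{clip}b)=\operatorname{clip}(a+\operatorname{clip}b)-\operatorname{clip}b.$$
Then
$$\phi(0,b)=0,\qquad|\phi(a,b)|\le2\tau,\qquad|\phi(a,b)-\phi(a,b')|\le|b-b'|. \tag{11}$$
The sequence *generated by* $(\mathcal E,S)$ is
$$Z_0=0,\qquad M_t=Y+\mathcal E+Z_t,\qquad Z_{t+1}=\phi(S,\ Y+\mathcal E-L_{M_t}), \tag{12}$$
with $\phi$ applied entrywise. Under Assumption A1, (11) gives $\|Z_t\|_{1,\infty}\le2s\tau$. Hence every $M_t$ is admissible and satisfies the hypothesis of Lemma 3.

**Lemma 4.** *Let Assumption A1, (5) and (6) hold with some $w\ge\delta(\epsilon_U+\gamma)$. Suppose that $\|\mathcal EP_{M_t}\|_{2,\infty}\le Kw$ for $0\le t<n$. If $c$ is small enough in terms of $K$, the conclusions of Theorem 2 hold, with $C$ depending also on $K$.*

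**Proof.** Write $x_t=\|\mathcal EP_{M_t}\|_{2,\infty}$. We show by induction that
$$x_t\le(K+1)w,\qquad\|Z_{t+1}-Z_t\|\le2^{1-t}\delta. \tag{13}$$
Both inequalities hold at $t=0$. Suppose they hold before time $t$. For $t<n$, the first is assumed. For $t\ge n$, since $\epsilon_U\ge n^{-1/2}$,
$$\|Z_t-Z_{n-1}\|\le2^{3-n}\delta\le8\delta\epsilon_U.$$
Lemma 1 then gives $x_t\le x_{n-1}+C\delta^2\epsilon_U\le(K+1)w$.

By Lemma 3, $h_{M_t}+h_{M_{t-1}}\le Ch$. By (11), the matrix $Z_{t+1}-Z_t$ vanishes outside the support of $S$ and is dominated entrywise by $|L_{M_t}-L_{M_{t-1}}|$. Lemmas 1 and 2 yield
$$\|Z_{t+1}-Z_t\|\le C\sqrt s\,h\,\|Z_t-Z_{t-1}\|\le\tfrac12\|Z_t-Z_{t-1}\|.$$
This proves (13).

Therefore $Z_t$ converges to a matrix $Z$. Put $M=Y+\mathcal E+Z$ and $H=Y+\mathcal E-L_M$. By continuity, $Z=\phi(S,H)$ and $\|\mathcal EP_M\|_{2,\infty}\le(K+1)w$. Lemma 3 gives (7) for $U_M$ and $L_M$. By (6), $\|L_M-Y_r\|_{\max}<\tau/2$, so $\|H\|_{\max}<\tau$ and $\operatorname{clip}H=H$.

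Set $\widehat L=L_M$ and $\widehat S=S-Z$. Then
$$\widehat Y-\widehat S=M,\qquad\widehat S=\operatorname{soft}(S+H)=\operatorname{soft}(\widehat Y-\widehat L).$$
These identities say that $R=\widehat Y-\widehat L-\widehat S$ belongs to both $\theta\,\partial\|\widehat L\|_*$ and $\tau\,\partial\|\widehat S\|_1$. So $(\widehat L,\widehat S)$ minimizes (4), even among non-symmetric matrices. Also, $\widehat S$ vanishes wherever $S$ does.

Let $(L',S')$ be another minimizer. By strict convexity of the square it has the same residual $R$, and it satisfies the same subgradient conditions. Outside the support of $S$ we have $|R|=|H|<\tau$, so $S'$ vanishes there. The matrix $R=M-L_M$ has singular value $\theta$ exactly on the range of $P_M$, so $L'=P_ML'$. Thus $A=L'-\widehat L=\widehat S-S'$ is supported on an $s$-sparse set and equals $P_MA$. Lemma 2(a) gives $\|A\|\le\sqrt s\,h_M\|A\|\le\|A\|/2$, so $A=0$. ∎

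**Proof of Theorem 2.** By Lemma 1,
$$\|\mathcal EP_{M_t}\|_{2,\infty}\le\epsilon_{\mathcal EU}+C\delta\epsilon_{2,\infty}\le Cw$$
for all $t$. Apply Lemma 4. ∎

**Proof of Theorem 3.** Let $M_t$, $M_t^l$ and $M_t^*$ be generated by $(\mathcal E,S_0)$, $(\mathcal E^{(l)},S_0^{(l)})$ and $(\mathcal E,S)$, respectively. We use the same indices for the associated $Z$, $P$, $L$ and $h$.

The matrix $G_t^l=P_t^lU-U$ is a function of $(\mathcal E^{(l)},S_0^{(l)})$. By Assumption A2 and a union bound, with probability at least $1-n^2p$,
$$\|\mathcal E(l,:)G_t^l\|\le\epsilon_1\|G_t^l\|+\epsilon_2\|G_t^l\|_{2,\infty}\qquad(1\le l\le n,\ 0\le t<n). \tag{14}$$
Work on the intersection of this event with the event in the statement. Since $\|\mathcal E^{(l)}\|\le\|\mathcal E\|$, all three sequences consist of admissible matrices. Below, $t<n$.

*Step 1: oblivious outliers.* Put
$$w_0=\epsilon_{\mathcal EU}+\delta(\epsilon_U+\epsilon_1+\gamma),\qquad x_t=\|\mathcal EP_t\|_{2,\infty},\qquad d_t=\max_l d(M_t,M_t^l).$$
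Lemmas 1 and 3 give
$$h_t\le C(\epsilon_U+x_t+w_0),\qquad\|G_t^l\|\le C\delta,\qquad\|G_t^l\|_{2,\infty}\le C(x_t+w_0)+d_t.$$
The singular values of $U_{M_t}^TU$ are at least $1/2$, so $x_t\le2\|\mathcal EP_tU\|_{2,\infty}$. In row $l$, substitute $P_tU=U+G_t^l+(P_t-P_t^l)U$ and use (14). This gives
$$x_t\le C\{w_0+(\epsilon_2+\delta)(x_t+d_t)\}. \tag{15}$$

Next write $M_t-M_t^l=B+D$, where $B$ is the part lying in row and column $l$. Both $\mathcal E^{(l)}$ and $Z_t^l$ vanish there. Hence $B=e_lb^T+\tilde be_l^T$, where $b^T$ is row $l$ of $\mathcal E+Z_t$ and $\tilde b$ is $b$ with its $l$-th entry set to zero. It follows that
$$\|BP_t\|\le\|b^TP_t\|+\|b\|h_t\le x_t+4\delta h_t\le C(x_t+w_0).$$

For $t=0$, we have $D=0$. For $t\ge1$, (11) shows that $D$ vanishes outside the support of $S_0$ and is dominated by $|L_{t-1}-L_{t-1}^l|$. Since $h_{t-1}^l\le h_{t-1}+d_{t-1}$, Lemma 2(b) gives $\|D\|\le\kappa_t$, where
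$$\kappa_0=0,\qquad\kappa_t=\sqrt s\,(2h_{t-1}+d_{t-1})\,d_{t-1}.$$
By Lemma 1, $d_t\le C(x_t+w_0+\kappa_t)$. Combine this with (15) and use that $\epsilon_2+\delta$ is small. For a constant $K_0$,
$$x_t+d_t\le K_0(w_0+\kappa_t).$$
If $x_{t-1}+d_{t-1}\le2K_0w_0$, then $\kappa_t\le C\sqrt s\,h\,w_0\le w_0$ by (6). Induction therefore gives $x_t+d_t\le2K_0w_0$ and $h_t\le Ch$ for all $t<n$.

*Step 2: adaptive outliers.* This step is deterministic. Put $f_t=d(M_t^*,M_t)$ and $x_t^*=\|\mathcal EP_t^*\|_{2,\infty}$. Then $f_0=0$ and
$$x_t^*\le x_t+\epsilon_{2,\infty}f_t. \tag{16}$$
The part of $Z_t^*-Z_t$ on the support of $S_1$ has norm at most $4s_1\tau$. Elsewhere $S=S_0$, so the remaining part lies on the support of $S_0$ and is dominated by $|L_{t-1}^*-L_{t-1}|$. By Lemmas 1 and 2, for a constant $K_1$,
$$f_t\le K_1\{s_1\tau+\sqrt s\,(h_{t-1}^*+h_{t-1})f_{t-1}\}.$$
Suppose that $f_{t-1}\le2K_1s_1\tau$. Then (16) gives $x_{t-1}^*\le2(K_0+K_1)w$, and Lemma 3 gives $h_{t-1}^*\le Ch$. By (6), $f_t\le2K_1s_1\tau$.

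Consequently $x_t^*\le2(K_0+K_1)w$ for all $t<n$. Lemma 4, applied to $M_t^*$, completes the proof. ∎

**Proof of Corollary 1.** Put $b=\zeta/s_*=\sigma(n/s_*)^{1/q}$ and
$$\mathcal E_{jk}=\Xi_{jk}\mathbf 1\{|\Xi_{jk}|\le b\},\qquad S_0=\Xi-\mathcal E+O,\qquad S_1=0.$$
The independence condition of Assumption A2 holds, and $\|\mathcal E\|_{\max}\le\tau/2$. The moment assumption gives
$$\mathbb P(|\Xi_{jk}|>b)\le s_*/n,\qquad|\mathbb E\mathcal E_{jk}|\le bs_*/n,\qquad\mathbb E\mathcal E_{jk}^2\le b^2s_*/n.$$
In particular, $\|\mathbb E\mathcal E\|_{1,\infty}\le\zeta$.

Each of the following statements fails with probability at most $n^{-\nu-4}$. By Chernoff's inequality, $S_0$ is $C_\nu s_*$-sparse. By the matrix Bernstein inequality [22, Theorem 6.1.1],
$$\|\mathcal E\|\le\zeta+C_\nu\big(b\sqrt{s_*\log n}+b\log n\big)\le C_\nu\zeta.$$
By the same inequality, for fixed $l$ and $G$,
$$\|\mathcal E(l,:)G\|\le C_\nu\Big\{b\sqrt{\tfrac{s_*\log n}{n}}\,\|G\|_F+(\zeta+b\log n)\|G\|_{2,\infty}\Big\}\le C_\nu\zeta\|G\|_{2,\infty}.$$

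We may thus take $\epsilon_0=\epsilon_{2,\infty}=\epsilon_2=C_\nu\zeta/\lambda$ and $\epsilon_1=0$. A union bound over the rows allows $\epsilon_{\mathcal EU}=\epsilon_2\epsilon_U$. Choose $\theta=3\delta\lambda$, which is a constant multiple of $\zeta$. Then
$$w\le C_\nu\epsilon_U\zeta/\lambda,\qquad h\le2\epsilon_U,\qquad h(\lambda w+\theta\epsilon_U)\le C_\nu s_*\epsilon_U^2\tau.$$
So (5) and (6) hold, and Theorem 3 applies. ∎

### B. Proofs of statements in Section III

**Proof of Theorem 4(a).** If $\rho>c\sqrt{r/n}$, use any fixed orthonormal basis with rows of norm at most $4\sqrt{r/n}$. Assume from now on that $\rho\le c\sqrt{r/n}$.

One has $\|\mathcal E\|\le C\sigma\sqrt n$ with probability at least $1-4e^{-n}$ [24, Corollary 4.4.8]. By [23], for fixed $G$ and $u>0$,
$$\mathbb P\big\{\|\mathcal E(l,:)G\|>\sigma(\|G\|_F+\sqrt{2u}\,\|G\|)\big\}\le e^{-u}.$$
Taking $u=4\log n$, we obtain $p_0+n^2p\le1/n$ with
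$$\epsilon_0=\epsilon_{2,\infty}=C\sigma\sqrt n/\lambda,\qquad\epsilon_{\mathcal EU}=\epsilon_1=C\sigma\sqrt{r+\log n}/\lambda,\qquad\epsilon_2=0.$$

Let $\tau=K\sigma$ with $K\ge2$, and let $\theta=3\delta\lambda$. Then $\delta\le CK\rho\sqrt{n/r}$. For $c$ small in terms of $K$, it follows that $\delta$ is small, $w\le CK\rho$ and $h\le5\sqrt{r/n}$. Hence $sh^2$ is small, and
$$\frac{h(\lambda w+\theta\epsilon_U)}{\tau}\le C\left\{\frac1K\sqrt{\frac{r(r+\log n)}n}+\frac{sr}n+\frac{s_1\sigma\sqrt r}{\lambda}\right\},$$
with $C$ independent of $K$. The first term in braces is at most $2/K$. The square of the third is
$$\frac{s_1r^{3/2}}n\cdot\frac{s_1\sigma^2\sqrt n}{\lambda^2}\cdot\sqrt{\frac nr}\le c.$$
Choosing $K$ large and then $c$ small verifies (5) and (6). Theorem 3 gives the claim. ∎

**Proof of Theorem 4(b).** It suffices to treat each summand of (10) separately, truncated at $\sqrt{r/n}$. Let $a>0$ be a small absolute constant and put $k=\lfloor n/(2r)\rfloor$, so that $n/4\le rk\le n/2$. Divide the first $rk$ indices into blocks $I_1,\dots,I_r$ of size $k$. Call the other $m=n-rk$ indices *free*.

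Let $U_0\in\mathbb R^{rk\times r}$ have the normalized block indicators as columns. For $A\in\mathbb R^{m\times r}$ with $\|A\|\le1$ and $\|A\|_{2,\infty}\le\sqrt{r/n}$, put
$$B_A=\begin{pmatrix}U_0\\A\end{pmatrix},\qquad Y_A=\lambda_0B_AB_A^T,\qquad U_A=B_A(I+A^TA)^{-1/2}.$$
Each $Y_A$ is a permitted signal, and $U_A$ is an orthonormal basis of its range.

*Step 1: the noise term.* Use no outliers. Entries with at least one free index take the values $\pm\sigma/2$, independently up to symmetry, with mean $Y_A(j,l)$. The other entries are noiseless. In both families below, $\lambda_0\|A\|_{2,\infty}\le a\sigma\sqrt{r+\log n}$. The required means are therefore at most $Ca\sigma\sqrt{r(r+\log n)/n}\le\sigma/2$ in modulus, so these laws exist. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence entry by entry gives
$$\mathrm{KL}(\mathbb P_A\,\|\,\mathbb P_0)\le8\lambda_0^2\|A\|_F^2/\sigma^2.$$

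For the first family, let $A=te_ie_1^T$ for $1\le i\le m$, where $t=a\min(\sqrt{r/n},\sigma\sqrt{\log n}/\lambda_0)$. Free row $i$ has norm at least $t/2$ in one basis and is zero in the others. The bases are thus $t/2$-separated in $D_{2,\infty}$, and the divergences are at most $8a^2\log n$.

For the second family, let $A=tr^{-1/2}\Sigma$, where $t=a\min(\sqrt{r/n},\sigma\sqrt r/\lambda_0)$ and $\Sigma$ is a sign matrix with $\|\Sigma\|\le C\sqrt n$. At least half of all sign matrices qualify [24, Theorem 4.4.5]. By Hoeffding's inequality and greedy selection, at least $e^{mr/8}/2$ of them have pairwise Hamming distance at least $mr/4$. For these, $\|A-A'\|_F\ge t\sqrt m$.

The matrix $(-AU_0^T,\ I)$ has norm at most $\sqrt2$, annihilates $U_A$, and maps $U_{A'}$ to $(A'-A)(I+A'^TA')^{-1/2}$. Hence
$$D_{2,\infty}(U_A,U_{A'})\ge\frac{\|A-A'\|_F}{2\sqrt n}\ge\frac t3.$$
The divergences are at most $8a^2mr$.

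By Fano's inequality, if $N$ laws lie within divergence $\kappa$ of one reference law, every test among them errs with probability at least $1-(\kappa+\log2)/\log N$ under one of them. This exceeds $1/4$ for both families, which proves the bound for the first summand.

The remaining steps use the following observation. Suppose two models, possibly with random signals, are defined on one probability space. Suppose that, with probability at least $1/2$, both signals are permitted, the data coincide, and the bases are $t/2$-separated. Then any estimator errs by at least $t/4$, at a permitted signal, with probability at least $1/4$ in one of the two models. Conditioning on the signal gives a fixed member of $\mathcal M$ with that property.

*Step 2: the bias term.* Let $s\ge1$ and $s'=\max(s_0,s_1)$. Take $A=te_1e_1^T$ with
$$t=a\sqrt{r/n}\,\min(1,s\sigma/\lambda_0),\qquad\eta=\frac{\lambda_0t}{\sigma\sqrt k}\le\frac{as}{k}\le1.$$
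In the first model the signal is $Y_A$ and there are no outliers. The entries joining the first free index to $I_1$ equal $\sigma$ times independent Bernoulli$(\eta)$ variables. All other entries are noiseless.

In the second model the signal is $Y_0$ and $\mathcal E=0$. The outlier matrix is the first model's data minus $Y_0$ if that difference is $s'$-sparse, and zero otherwise. It is independent of $\mathcal E$, so it can serve as either $S_0$ or $S_1$.

The difference consists of one diagonal entry and the Bernoulli successes. By Markov's inequality, it is $s'$-sparse with probability at least $1-2a$. The bases are $t/2$-separated, so the observation applies.

*Step 3: the adaptive term.* Let $s_1\ge\log n$, and put
$$t=a\min\left(\sqrt{\frac rn},\ \frac{s_1\sigma^2\sqrt n}{\lambda_0^2}\right),\qquad\beta=\frac{8\lambda_0t}{\sigma\sqrt{rk}}.$$
Bounding the minimum by the geometric mean gives $\beta\le16a(s_1\sqrt r/n)^{1/2}\le1/2$.

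For $j\le rk$, draw $v_j$ uniformly from $[-1,1]$ and $y_j$ uniformly from $\{-1,1\}$, all independently. Define $v_j'\in[-1,1]$ by
$$v_j=v_j'+\tfrac12\beta y_j(v_j'^2-1).$$
The right side is an increasing bijection of $[-1,1]$, and $|v_j-v_j'|\le\beta/2$. The pair $(v_j',y_j)$ has density $(1+\beta yv')/4$. Thus $v_j'$ is uniform, and $\mathbb E(y_j\mid v_j')=\beta v_j'$.

Define $B,B'\in\mathbb R^{n\times r}$ as follows. For $j\in I_b$, their $j$-th rows are $k^{-1/2}v_je_b^T$ and $k^{-1/2}v_j'e_b^T$, respectively. Row $n$ of $B'$ is $tr^{-1/2}(1,\dots,1)$. All other rows are zero. Set
$$Y=4\lambda_0BB^T,\qquad Y'=4\lambda_0B'B'^T.$$

By Hoeffding's inequality, with probability at least $1-2re^{-k/72}$, every block average of $v_j^2$ and of $v_j'^2$ is at least $1/4$. On this event, $B^TB$ and $B'^TB'$ have spectra in $[1/4,2]$, and both signals are permitted. Row $n$ of the eigenbasis is zero for $Y$ and has norm at least $t/2$ for $Y'$.

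We now couple two symmetric data matrices $X$ and $X'$.

- For $j\le rk$, let $X_{nj}=X'_{nj}=\sigma y_j/2$.
- For $j\le l$ in the same block, let $X_{jl}$ and $X'_{jl}$ be uniform on the intervals of radius $\sigma$ about $Y_{jl}$ and $Y'_{jl}$. Given $(v,y)$, couple each pair maximally, independently over positions.
- At all remaining positions, up to symmetry, let $X=Y$ and $X'=Y'$.

Note that $Y_{nj}=0$ and $Y'_{nj}=\sigma\beta v_j'/2$. Hence, given $v$, the matrix $X-Y$ has independent centered entries bounded by $\sigma$. The same holds for $X'-Y'$ given $v'$.

Within a block, $|Y_{jl}-Y'_{jl}|\le4\lambda_0\beta/k$. So, given $(v,y)$, each such pair of entries disagrees with probability at most $2\lambda_0\beta/(k\sigma)$. The expected number of disagreements in a row $j\le rk$ is at most
$$2\lambda_0\beta/\sigma\le32as_1.$$
By Chernoff's inequality, this number exceeds $s_1$ with probability at most $(32ea)^{s_1}\le n^{-2}$. Among the free rows, the only disagreement is at position $(n,n)$. Thus $X'-X$ is $s_1$-sparse with probability at least $1-1/n$.

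The first model has signal $Y'$ and data $X'$, without outliers. The second has signal $Y$ and noise $X-Y$. Its adaptive outlier matrix is $S_1=X'-X$ when this is $s_1$-sparse, and zero otherwise. For large $n$ the observation applies and gives the last summand. ∎

### C. Proofs of statements in Section IV

**Proof of Proposition 1.** The range of $Y$ is spanned by the cluster indicators. Hence $\epsilon_U=n_{\min}^{-1/2}$, rows of $U$ in the same cluster coincide, and rows in different clusters are at distance at least $g=\sqrt{2/n_{\max}}$. Corollary 1 gives $\|\widehat U-UW_U\|_{2,\infty}<g/4$. Distances between rows of $\widehat U$ are then below $g/2$ within clusters and above $g/2$ between clusters. ∎

### D. Supplementary inequalities

**Proof of Lemma 1.** Write $\Pi=P_M$, $\Pi'=P_{M'}$ and $D=M-M'$. Apply Theorem 1 to $(M,M')$ and to $(-M,-M')$, with $g=1-\gamma-4\delta\ge c_\lambda/2$. This gives $\|P_M^\pm-P_{M'}^\pm\|\le C\|D\Pi\|$. It remains to bound
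$$M\Pi-M'\Pi'=D\Pi+\Pi'D(I-\Pi)+M'(I-\Pi')\Pi-\Pi'(I-\Pi)M.$$
The second term has norm at most $\|D\Pi\|+4\delta\|\Pi-\Pi'\|$. Since $\|M(I-\Pi)\|\le1$ and $\|M'(I-\Pi')\|\le1$, each of the last two has norm at most $\|\Pi-\Pi'\|$. The final claim follows by taking $M'=Y$. ∎

**Proof of Lemma 2.** Let $\Omega$ be the sparse set. For a unit vector $y$, the Cauchy–Schwarz inequality gives
$$\sum_j\Big(\sum_{k:(j,k)\in\Omega}|B_{jk}y_k|\Big)^2\le\|B\|_{2,\infty}^2\sum_{(j,k)\in\Omega}y_k^2\le s\|B\|_{2,\infty}^2.$$
This proves (a).

For (b), let $A=L_M-L_{M'}$. Since $(I-P_M)A(I-P_{M'})=0$, we have $A=A_1+A_2$, where $A_1=P_MA$ and $A_2=(I-P_M)AP_{M'}$. The rows of $A_1$ have norm at most $h_M\|A\|$, and the columns of $A_2$ have norm at most $h_{M'}\|A\|$. Split $D=D_1+D_2$ on $\Omega$ with $|D_i|\le|A_i|$, and apply (a) to $D_1$ and $D_2^T$. ∎

**Proof of Lemma 3.** Put $E=\mathcal E+Z$ and $P=UU^T$. Lemma 1 gives $\|Y_\perp U_M\|\le C\gamma\delta$, and $\|ZU_M\|_{2,\infty}\le2\delta h_M$. Hence
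$$\|(E+Y_\perp)U_M\|_{2,\infty}\le C(x+\delta h_M). \tag{17}$$
Write $MU_M=U_M\Lambda_M$, where $\|\Lambda_M^{-1}\|\le2$. Then
$$U_M-PU_M=(E+Y_\perp-PE)U_M\Lambda_M^{-1},$$
and therefore $\|U_M-PU_M\|_{2,\infty}\le C(x+\delta h_M)$.

Since $\|PU_M\|_{2,\infty}\le\epsilon_U$ and $\delta$ is small, it follows that $h_M\le C(\epsilon_U+x)$. Consequently $\delta h_M\le Cx$. Also $\|U^TU_M-W\|\le\|P-P_M\|^2\le C\delta^2$. The two row bounds now follow from
$$U_M-UW=(U_M-PU_M)+U(U^TU_M-W),$$
$$P_MU-U=U_M(U_M^TU-W^T)+(U_M-UW)W^T.$$

For the entrywise bound, let $A=L_M-Y_r=E+Y_\perp-(M-L_M)$. Then $\|A\|\le2\theta$. Since $(M-L_M)U_M=\theta U_M\operatorname{sign}(\Lambda_M)$, (17) gives
$$\|AU_M\|_{2,\infty}\le Cx+\theta h_M\le C(x+\theta\epsilon_U).$$
Let $T=U(U_M^TU)^{-1}U_M^T$, where the inverse has norm at most $2$. We have $(I-T)Y_r=0$ and $L_M(I-P_M)=0$, so $A=TA+AP_M-TAP_M$. Since $A$ is symmetric,
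$$\|A\|_{\max}\le(2\epsilon_U+h_M)\|AU_M\|_{2,\infty}+4\theta\epsilon_Uh_M\le C(\epsilon_U+x)(x+\theta\epsilon_U).\qquad∎$$
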